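\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defi}{Definition}[section]

\begin{document}

MSC 49J52

\vspace{0.5cm}

\begin{center}
{\bf Exhausters of the second order. A direct proof of existence}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.5cm}

A short self-contained proof is given of Prudnikov's theorem on the
existence of upper and lower exhausters of the second order. It rests on one
inequality, and each set it produces is the product of a ball and a scalar
matrix. It is determined in what sense the theorem remains true for an
arbitrary semicontinuous homogeneous function. An explicit exhauster is
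written down for Lipschitz functions. The proposed intersection formula for
the second-order Frechet subdifferential is shown to be false, and a
corrected formula is proved.

\vspace{0.3cm}

{\bf Key Words.} Directional derivative, positively homogeneous function,
exhauster of the second order, Frechet subdifferential.

\section{Introduction}

Let $f:\R^n\to\R$ be continuous, fix a point $x_0$, and put
$$
F(x)=f(x_0+x)-f(x_0).
$$
We write $(x,y)$ for the scalar product, $B$ for the closed unit ball, $S$
for the unit sphere and $I$ for the identity matrix. A function
$h:\R^n\to\R$ is positively homogeneous (p.h.) of order $m$ if
$h(tx)=t^mh(x)$ for $t\ge0$. Upper and lower semicontinuity are abbreviated
to u.s.c. and l.s.c. A remainder $o(t^2)$, $t\to0^+$, is understood to be
{\em uniform} in the direction $g\in S$.

Whenever $f$ appears, except in Theorem \ref{calm}, we keep the standing
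assumption of \cite[Section 3]{prud}:
\begin{equation}\label{exp}
F(tg)=t\,h_1(g)+\frac{t^2}{2}\,h_2(g)+o(t^2),\qquad \sup_S|h_2|<\infty .
\end{equation}
Here $h_1(g)=f'(x_0,g)$ and $h_2(g)=f''(x_0,g,g)$ are the directional
derivatives. They are p.h. of orders one and two.

Exhausters of the first order grew out of the upper convex approximations of
B.N. Pshenichnyi \cite{pshen} and are due to V.F. Demyanov and A.M. Rubinov.

\begin{defi} \cite{dem,demrub} A family of convex compact sets
$D\subset\R^n$ is an upper exhauster of the first order of $h_1$ at zero, or
of $f$ at $x_0$, if $h_1(x)=\inf_D\max_{v\in D}(v,x)$ for all $x$. It is a
lower exhauster if $h_1(x)=\sup_D\min_{v\in D}(v,x)$ for all $x$.
\end{defi}

I.M. Prudnikov carried this notion over to the second order. For a nonempty
convex compact set $C\subset\R^n\times\R^{n\times n}$ put
$$
h_C^+(x)=\max_{[v,A]\in C}\Bigl[(v,x)+\frac12(Ax,x)\Bigr].
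$$

\begin{defi}\label{second} \cite{prud} Let $\varphi:\R^n\to\R$,
$\varphi(0)=0$. A nonempty family $E$ of such sets is an upper exhauster of
the second order of $\varphi$ at zero if
\begin{align}
\varphi(tg)&\le h_C^+(tg)+o_C(t^2)\qquad\forall C\in E,\label{up}\\
\varphi(tg)&=\inf_{C\in E}h_C^+(tg)+o(t^2).\label{exh}
\end{align}
For a lower exhauster, $\max$, $\inf$ and $\le$ are replaced by $\min$,
$\sup$ and $\ge$. The exhausters of $f$ at $x_0$ are those of $F$ at zero.
\end{defi}

In either order, changing the sign of all sets turns an upper exhauster of
$-\varphi$ into a lower exhauster of $\varphi$, and conversely. So it is
enough to construct upper ones.

Our subject is the existence theorem
\cite[Theorem 5.2 and Consequence 5.1]{prud}. It asserts that $h_2$ has both
exhausters of the second order if it is bounded and u.s.c., or bounded and
l.s.c., on $B$. If $h_1$ is semicontinuous too, it asserts that $f$ has upper
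exhausters of both orders.

The argument in \cite{prud} first takes a smooth $h_2$. It transfers $h_2$ to
$\R^{n^2}$ by the map $g\mapsto(g_ig_j)$, extends it to the sphere of that
space, and applies the theorem of Demyanov and Rubinov \cite{demrub} that a
u.s.c. p.h. function of order one is an infimum of sublinear functions.
Approximation by smooth functions and a theorem of Pshenichnyi are then used
for the general case.

The closest earlier result of the second order known to us is that of
A. Eberhard, M. Nyblom and D. Ralph \cite[Theorem 1]{enr}, quoted in
\cite[Theorem 12]{ell}: the suprema of quadratic forms are exactly the even
l.s.c. p.h. functions of order two. Both this result and the map
$g\mapsto(g_ig_j)$ identify $g$ with $-g$, whereas $h_2$ need not be even.
The second-order coexhausters studied by M.E. Abbasov and V.F. Demyanov
\cite{abbdem} are a related notion, in which the polynomials may have
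constant terms.

We work in $\R^n$ and use none of these theorems. The device of majorizing a
semicontinuous function by a constant plus a steep penalty is classical. It
underlies the envelopes of Pasch--Hausdorff and Moreau \cite{rw} and the
theorem of Demyanov and Rubinov. What we add is that on the unit ball a
penalty of order {\em one} also controls a function of order {\em two},
because $t^2\le t$. Such a penalty distinguishes $g$ from $-g$.

Section 2 contains the whole proof of the existence theorem in the setting
of \cite{prud}. The theorem can also be read as a statement about an
arbitrary p.h. function unrelated to $f$. In Section 3 we prove that it is
then true if (\ref{exh}) is required along each ray, and that exactly half of
it survives if (\ref{exh}) is required uniformly. Sections 4 and 5 are
supplements.

\section{Existence of the exhausters of the second order}

\begin{lem}\label{key}
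Let $h$ be p.h. of order $m\in\{1,2\}$ and u.s.c. on $S$. For any $e\in S$
and $b>h(e)$ there is $k\ge|b|$ such that
\begin{equation}\label{major}
h(x)\le H_{e,b}(x):=b\|x\|^m+k\bigl(\|x\|-(e,x)\bigr)\qquad\forall x\in B.
\end{equation}
Moreover, $h=\inf_{e,b}H_{e,b}$ on $B$.
\end{lem}

{\bf Proof}. Being u.s.c. on the compact set $S$, the function $h$ has an
upper bound $N\ge0$ there. For $g\in S$ we have
$1-(e,g)=\frac12\|g-e\|^2$, so there is $\delta\in(0,1]$ such that $h(g)<b$
whenever $1-(e,g)<\delta$. With $k=(N+|b|)/\delta$ we get
\begin{equation}\label{sphere}
h(g)\le b+k\bigl(1-(e,g)\bigr)\qquad\forall g\in S,
\end{equation}
since the right side is always at least $b$, and is at least $N$ when
$1-(e,g)\ge\delta$. Hence for $0\le t\le1$
$$
h(tg)\le bt^m+kt^m\bigl(1-(e,g)\bigr)\le bt^m+kt\bigl(1-(e,g)\bigr)
=H_{e,b}(tg).
$$
Finally, $H_{e,b}(te)=bt^m\to h(te)$ as $b\downarrow h(e)$. $\Box$

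\begin{thm}\label{main}
Let $f$ be continuous and satisfy (\ref{exp}). Then $h_2$ has an upper and a
lower exhauster of the second order at zero, and $f$ has upper and lower
exhausters of the first and second orders at $x_0$.
\end{thm}

{\bf Proof}. By (\ref{exp}), uniformly on $S$,
$$
h_1(g)=\lim_{t\to0^+}\frac{F(tg)}{t},\qquad
h_2(g)=\lim_{t\to0^+}\frac{2\bigl(F(tg)-th_1(g)\bigr)}{t^2}.
$$
So $h_1$ is continuous, hence so is $h_2$, and Lemma \ref{key} applies to
both. Since $\|x\|=\max_{v\in B}(v,x)$, we have $H_{e,b}=h_C^+$ with
$$
C=\bigl((k+b)B-ke\bigr)\times\{0\}\quad(m=1),\qquad
C=(kB-ke)\times\{2bI\}\quad(m=2).
$$
Thus there are families $E_1$, $E_2$ such that
$h_m=\inf_{C\in E_m}h_C^+$ on $B$. The balls occurring in $E_1$ form an
upper exhauster of the first order, and $E_2$ is an upper exhauster of
$h_2$ with zero remainders. For $C_1\in E_1$, $C_2\in E_2$ we have
$$
h^+_{C_1+\frac12C_2}=h^+_{C_1}+\tfrac12h^+_{C_2}.
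$$
These functions have infimum $h_1+\frac12h_2$ on $B$. By (\ref{exp}), the
sets $C_1+\frac12C_2$ satisfy (\ref{up}) and (\ref{exh}) for $F$. The lower
exhausters are obtained from $-f$. $\Box$

\begin{rem}
No semicontinuity hypothesis is needed in Theorem \ref{main}. The case $m=1$
of the lemma is the theorem of Demyanov and Rubinov, which is reproved here
by the same lines.
\end{rem}

\section{Exhausters of a semicontinuous function}

Now let $h$ be a p.h. function of order two that need not come from $f$. If
$h$ is bounded on $B$, then it is continuous at zero, so semicontinuity on
$B$ and on $S$ are equivalent. We call a family a {\em radial} upper
exhauster if (\ref{up}) holds as before, uniformly, and (\ref{exh}) holds for
each fixed $g\in S$. Radial lower exhausters are defined likewise.

\begin{thm}\label{semi}
Let $h$ be p.h. of order two and bounded on $B$.

1) The function $h$ has an upper exhauster of the second order at zero if and
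only if it is u.s.c., and a lower one if and only if it is l.s.c.

2) If $h$ is u.s.c. or l.s.c., then it has both a radial upper and a radial
lower exhauster of the second order at zero.
\end{thm}

{\bf Proof}. By the change of sign, it suffices to treat upper exhausters.

1) If $h$ is u.s.c., the sets $(kB-ke)\times\{2bI\}$ given by Lemma
\ref{key} form an upper exhauster. Conversely, let $E$ be an upper exhauster.
The function $G=\inf_{C\in E}h_C^+$ is an infimum of continuous functions, so
it is u.s.c. By (\ref{exh}), $h$ is the uniform limit on $S$ of the u.s.c.
functions $g\mapsto G(tg)/t^2$, so it is u.s.c.

2) By 1), only the case of an l.s.c. function remains. Put $N=\sup_S|h|$ and
take the sets
$$
C=(\rho B-e)\times\{2h(e)I\},\qquad e\in S,\quad\rho>1.
$$
If $2Nt\le\rho-1$, then for all $g\in S$
$$
h_C^+(tg)=t\bigl(\rho-(e,g)\bigr)+t^2h(e)\ge(\rho-1)t-Nt^2\ge h(tg),
$$
which gives (\ref{up}). Further,
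$$
\frac1{t^2}\inf_Ch_C^+(tg)=\inf_{e\in S}\Bigl[h(e)+\frac{1-(e,g)}{t}\Bigr].
$$
This is the Moreau envelope of $h|_S$, and the usual argument shows that it
tends to $h(g)$. Indeed, the choice $e=g$ shows that it is at most $h(g)$.
Given $\eps>0$, choose $\delta>0$ so that $h(e)>h(g)-\eps$ when
$1-(e,g)<\delta$. For the other $e$ the bracket is at least $-N+\delta/t$.
So the infimum is at least $h(g)-\eps$ once $2Nt\le\delta$. $\Box$

\begin{rem}
On $\R^2$ let $h(x)=x_1^2$ if $x_2=0$, and $h(x)=0$ otherwise. This function
is u.s.c. and bounded on $B$, but it is not l.s.c., so it has no lower
exhauster. Hence \cite[Theorem 5.2]{prud} is false if one drops the link with
$f$ and also keeps the uniform remainder in (\ref{exh}).
\end{rem}

In \cite[Theorem 5.1]{prud} the exhauster of a smooth $h$ is sought without
linear terms. The exact condition for this is essentially the result of
\cite{enr}, and it follows at once from (\ref{sphere}).

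\begin{thm}\label{even}
A p.h. function $h$ of order two can be written as
$h(x)=\inf_\mu\max_{A\in{\cal A}_\mu}(Ax,x)$, with convex compact sets of
matrices ${\cal A}_\mu$, if and only if it is even and u.s.c. In that case
each ${\cal A}_\mu$ can be taken to be a single matrix.
\end{thm}

{\bf Proof}. An infimum of even continuous functions is even and u.s.c.
Conversely, apply (\ref{sphere}) at $g$ and at $-g$. For even $h$ this gives
$$
h(g)\le b+k\bigl(1-|(e,g)|\bigr)\le b+k\bigl(1-(e,g)^2\bigr)=(Ag,g)
\qquad\forall g\in S,
$$
where $A=(b+k)I-kee^T$. Since $(Ae,e)=b$ is arbitrarily close to $h(e)$,
these forms have infimum $h$ on $S$, and by homogeneity on $\R^n$. $\Box$

\begin{rem}
The function $x_1\|x\|$ is smooth on $S$ and is not even. So evenness must be
added to the hypotheses of \cite[Theorem 5.1]{prud}, and the terms of order
one in (\ref{major}) cannot be avoided in general.
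\end{rem}

\section{Explicit construction of the exhausters}

For a Lipschitz function one can give a bounded exhauster with one set for
each direction. In the first order, bounded exhausters of Lipschitz p.h.
functions are known; see \cite{cast} and \cite[Proposition 2]{gortraf}. We
use the standard exact penalty by a distance function \cite{clarke}.

For $e\in S$ let $d_e(x)$ be the distance from $x$ to the ray
$\{se\mid s\ge0\}$, and let $D_e=\{w\in B\mid(w,e)\le0\}$. Then
$d_e(x)=\max_{w\in D_e}(w,x)$. Indeed, both sides equal $\|x\|$ if
$(e,x)\le0$, and $\|x-(e,x)e\|$ otherwise.

\begin{thm}\label{lip}
Let $f$ satisfy (\ref{exp}) and be Lipschitz with constant $L$ near $x_0$.
Then the sets
$$
C_e=\bigl(h_1(e)e+(2L+1)D_e\bigr)\times\{h_2(e)I\},\qquad e\in S,
$$
form an upper exhauster of the second order of $f$ at $x_0$.
\end{thm}

{\bf Proof}. Put $P=h_1+\frac12h_2$. We have
$$
h^+_{C_e}(x)=h_1(e)(e,x)+(2L+1)d_e(x)+\tfrac12h_2(e)\|x\|^2,
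$$
and in particular
\begin{equation}\label{ray}
h^+_{C_e}(te)=P(te)\qquad\forall t\ge0.
\end{equation}
The function $h_1$ is $L$-Lipschitz and $|h_1(e)|\le L$. So
$h_1(x)-h_1(e)(e,x)$ is $2L$-Lipschitz. It vanishes on the ray, hence it is
at most $2Ld_e(x)$. For $g\in S$ and $s\ge0$ we have $|1-s|\le\|g-se\|$,
whence $\|g-e\|\le2d_e(g)$. Therefore
$$
h^+_{C_e}(tg)-P(tg)\ge\frac t2\|g-e\|-\frac{t^2}{2}|h_2(g)-h_2(e)|.
$$
Let $N=\max_S|h_2|$ and $\eps>0$. By uniform continuity of $h_2$ on $S$,
there is $\delta>0$ such that the right side is at least $-\eps t^2$ when
$\|g-e\|\le\delta$. When $\|g-e\|>\delta$, it is nonnegative for
$2Nt\le\delta$. Together with (\ref{ray}) this gives, for such $t$ and all
$g\in S$,
$$
P(tg)-\eps t^2\le\inf_{e\in S}h^+_{C_e}(tg)\le P(tg).
$$
Now (\ref{up}) and (\ref{exh}) follow from (\ref{exp}). $\Box$

\vspace{0.3cm}

If the penalty is made to vanish at two points instead of on a ray, the
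argument of Lemma \ref{key} needs no derivatives at all.

\begin{thm}\label{calm}
A continuous function $f$, not necessarily satisfying (\ref{exp}), has an
upper exhauster of the second order at $x_0$ if and only if there are
$L,r>0$ such that $F(x)\le L\|x\|$ on $rB$.
\end{thm}

{\bf Proof}. Necessity follows from (\ref{up}), since $h_C^+(x)=O(\|x\|)$ as
$x\to0$. For sufficiency, take $y\in rB\setminus\{0\}$ and $a>F(y)$, and put
$v=ay/\|y\|^2$. There is $\delta>0$ such that $F(x)<(v,x)$ when
$\|x-y\|<\delta$. With $k=(L+\|v\|)/\delta$ we get
$$
F(x)\le(v,x)+k\|x\|\,\|x-y\|\qquad\forall x\in rB,
$$
because the right side is at least $L\|x\|$ when $\|x-y\|\ge\delta$. This
majorant equals $a$ at $y$ and $0$ at zero. So the infimum of all these
majorants is $F$ on $rB$.

It remains to note that the majorant is $h_C^+$ for
$$
C=\{[v-My,\,2M]\mid M=M^T,\ \|M\|\le k\},
$$
where $\|M\|$ is the operator norm. Indeed,
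$h_C^+(x)=(v,x)+\max_M(M(x-y),x)$, and the maximum is at most
$k\|x-y\|\,\|x\|$. Equality is trivial if $x=0$ or $x=y$. Otherwise it is
attained at $M=kR$, where $R$ is the reflection, or the identity, that takes
the direction of $x-y$ to that of $x$. $\Box$

\section{The Frechet subdifferential of the second order}

The lower Frechet subdifferential $\p^2_-f(x_0)$ of the second order
\cite{ioffepenot} consists of the pairs $[v,A]$ for which
$$
F(tg)\ge t(v,g)+\frac{t^2}{2}(Ag,g)+o(t^2).
$$
In the first order, the Frechet subdifferential of $h_1$ at zero is the
intersection of the sets of an upper exhauster \cite{demrosh}. The analogous
equality of the second order is stated in \cite[Theorem 3.1]{prud}. Only one
inclusion is true. For the exhauster of Theorem \ref{lip}, equality is
restored by replacing each set $C$ with $\p^2_-h_C^+(0)$.

\begin{thm}\label{frechet}
1) For any upper exhauster $E$ of the second order of $f$ at $x_0$ we have
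$\bigcap_{C\in E}C\subset\p^2_-f(x_0)$. Equality holds if and only if
$\p^2_-f(x_0)$ is empty.

2) Under the assumptions of Theorem \ref{lip},
$$
\p^2_-f(x_0)=\bigcap_{e\in S}\p^2_-h^+_{C_e}(0).
$$
\end{thm}

{\bf Proof}. 1) If $[v,A]$ lies in every $C$, then
$(v,x)+\frac12(Ax,x)\le\inf_Ch_C^+(x)$, and (\ref{exh}) gives the inclusion.
If $\p^2_-f(x_0)$ contains $[v,A]$, then it contains $[v,A-sI]$ for all
$s\ge0$. So it is empty or unbounded, as is well known \cite{ell}, while the
intersection is compact.

2) The inclusion $\subset$ follows from (\ref{up}). Let $[v,A]$ belong to the
right side, and put
$$
u(g)=h_1(g)-(v,g),\qquad w(g)=\tfrac12\bigl(h_2(g)-(Ag,g)\bigr).
$$
By (\ref{ray}), $\liminf_{t\to0^+}\bigl(u(e)/t+w(e)\bigr)\ge0$ for each
$e\in S$. So $u\ge0$ on $S$, and $u>0$ wherever $w<0$. Fix $\eps>0$. On the
compact set $\{g\in S\mid w(g)\le-\eps\}$ the continuous function $u$ is
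bounded away from zero and $w$ is bounded. Hence $u/t+w\ge-\eps$ on all of
$S$ for small $t$. By (\ref{exp}),
$$
F(tg)-t(v,g)-\frac{t^2}{2}(Ag,g)=t^2\bigl(u(g)/t+w(g)\bigr)+o(t^2).
$$
As $\eps$ is arbitrary, $[v,A]\in\p^2_-f(x_0)$. $\Box$

\begin{rem}
Part 2) does not extend to all exhausters. For $f=0$ the sets
$C=\eps B\times\{0\}$, $\eps>0$, form an upper exhauster. The pair $[0,I]$
lies in every $\p^2_-h_C^+(0)$ but not in $\p^2_-f(x_0)$.
\end{rem}

Applied to $-f$, Theorems \ref{lip}, \ref{calm} and \ref{frechet} give the
corresponding statements for lower exhausters and the upper Frechet
subdifferential.

\section{Conclusion}

The existence theorem for exhausters of the second order follows from the
single inequality (\ref{major}). No passage to $\R^{n^2}$, extension,
smoothing or first-order existence theorem is required, and $h_2$ need not
be even.

For an arbitrary bounded p.h. function of order two, upper semicontinuity is
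necessary and sufficient for an upper exhauster, and either kind of
semicontinuity gives both radial exhausters. For a Lipschitz function
satisfying (\ref{exp}), an exhauster can be written directly from the values
of $h_1$ and $h_2$ on the sphere, and it determines the Frechet
subdifferential of the second order.

\begin{thebibliography}{14}

\bibitem{abbdem} Abbasov M.E., Demyanov V.F. Extremum conditions for a
nonsmooth function in terms of exhausters and coexhausters // Trudy Inst.
Mat. Mekh. UrO RAN. 2009. Vol. 15, No. 4, pp. 10--19.

\bibitem{cast} Castellani M. A dual representation for proper positively
homogeneous functions // J. Global Optimization. 2000. Vol. 16, No. 4,
pp. 393--400.

\bibitem{clarke} Clarke F.H. Optimization and Nonsmooth Analysis. New York:
Wiley, 1983.

\bibitem{dem} Demyanov V.F. Exhausters of a positively homogeneous function
// Optimization. 1999. Vol. 45, pp. 13--29.

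\bibitem{demrosh} Demyanov V.F., Roshchina V.A. Generalized subdifferentials
and exhausters // Vladikavkaz. Mat. Zh. 2006. Vol. 8, No. 4, pp. 19--31.

\bibitem{demrub} Demyanov V.F., Rubinov A.M. Foundations of Nonsmooth
Analysis and Quasidifferential Calculus. Moscow: Nauka, 1990.

\bibitem{ell} Eberhard A.C., Luo Y., Liu S. On partial smoothness, tilt
stability and the ${\cal VU}$-decomposition // arXiv:1602.07768.

\bibitem{enr} Eberhard A., Nyblom M., Ralph D. Applying generalised convexity
notions to jets // Generalized Convexity, Generalized Monotonicity: Recent
Results. Dordrecht: Kluwer, 1998, pp. 111--157.

\bibitem{gortraf} Gorokhovik V.V., Trafimovich M. Saddle representations of
positively homogeneous functions by linear functions // arXiv:1710.06133.

\bibitem{ioffepenot} Ioffe A.D., Penot J.-P. Limiting subhessians, limiting
subjets and their calculus // Trans. Amer. Math. Soc. 1997. Vol. 349, No. 2,
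pp. 789--807.

\bibitem{prud} Prudnikov I.M. Upper and lower approximations of the second
order. Exhausters of the second order // arXiv:2607.22647, 2026.

\bibitem{pshen} Pshenichnyi B.N. Convex Analysis and Extremal Problems.
Moscow: Nauka, 1980.

\bibitem{rw} Rockafellar R.T., Wets R.J.-B. Variational Analysis. Berlin:
Springer, 1998.

\end{thebibliography}
\end{document}
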